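# Unlevered investment with small transaction costs and without foresight: a sharp prophet inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare an investor who sees only past prices with a prophet who knows the whole path, in a market with one risky asset and proportional transaction costs. Neither may borrow or sell short. Let the log price be continuous, with variation index $1/H$, where $0<H<1$. As costs vanish, one explicit strategy, which depends neither on a model nor on $H$, earns at least the fraction $|2H-1|^{1/H}$ of the prophet's log return. This holds along a sequence of costs for every such path, and in the full limit when the prophet's return is regularly varying in the cost. The constant is sharp: for each $H$ we construct an arbitrage-free market where an investor who knows the model can do no better.

If leverage is limited only by solvency, a positive fraction is still guaranteed under regular variation when $H\ne1/2$, but we do not identify the best one. We give applications to logarithmic utility in arbitrary filtrations.

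*Key Words:* transaction costs – non-semimartingales – prophet inequalities – filter rules – shadow prices

*JEL Classification:* G11, G14

*Mathematics Subject Classification (2020):* 91G10, 60G17, 60G40, 26A45

## 1 Introduction

In a frictionless market without free lunches, locally bounded prices are semimartingales [DS94]. Proportional transaction costs lift this restriction, and Guasoni [Gua02] showed that optimal strategies still exist in the larger class of markets that results. Later work proved that fractional Brownian motion gives an arbitrage-free model [Gua06], which admits shadow prices [CS17, CPSY18].

The existence theorems rest on compactness and duality. They do not say how to trade a price that is not a semimartingale, or how much can be earned from it. They also take the law of the price as known. Here we ask what can be earned from the roughness of the path alone.

We consider one risky asset $X=e^Y$, bought at $(1+k)X$ and sold at $(1-k)X$. An agent starts with one unit of cash, and may neither borrow nor sell short. Her benchmark is the largest terminal wealth $V^*_T$ available to a prophet, who pays the same costs but knows the path in advance. Suppose that $Y$ is continuous, and has finite $p$-variation for $p>1/H$ but not for $p<1/H$, where $0<H<1$.

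Our main result is that the best guarantee for the ratio $\log V_T/\log V^*_T$, in the upper limit along the costs $k=1/m$, is exactly

$$\gamma_H=|2H-1|^{1/H}.\tag{1}$$

If $\log V_T^*$ is regularly varying in $k$, the same guarantee holds in the lower limit as $k\to0$. For instance, $\gamma_{1/4}=1/16$ and $\gamma_{3/4}\approx0.40$, while $\gamma_H\to e^{-2}$ as $H\to0$. The constant vanishes only at the Brownian value $H=1/2$.

The guarantee is attained by the filter rule of Alexander [Ale61], with a threshold equal to the bid-ask spread divided by $|2H-1|$. One follows the filter if $H>1/2$ and trades against it if $H<1/2$. Splitting capital among thresholds, in the manner of Cover [Cov91], removes the need to know $H$.

Several earlier results are close to ours. Łochowski [Loc11] identified the prophet's return with a truncated variation. Picard [Pic08] related this quantity to the variation index and to the increments of the path between filter times, and derived an estimator of the Hurst parameter. Vovk [Vov08] and Takeuchi, Kumon and Takemura [TKT09] showed that, without costs, a model-free trader can become arbitrarily rich on nonconstant continuous paths whose variation index is not $2$. Asymptotic profits for fractional Brownian motion are known under price impact [GNR19] and under discrete trading [Dol26]. Prophet inequalities for trading have been proved in discrete time, under independence or random order assumptions [KS87, CCD+23]. We are not aware of an earlier sharp bound in terms of roughness, or of a minimax property of filter rules.

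The main point is to show that no strategy, however elaborate, can improve on (1). For this purpose we construct a least favorable market. Its building block is the reflected Brownian motion which in [Gua02, Example 5.5] marks the edge of the no-arbitrage condition. We superpose the reflections of a single Brownian motion in intervals of all lengths. The resulting price has any prescribed index $H$. For every $k$, its spread contains an explicit semimartingale whose drift accounts, to leading order, for the filter's profit and no more.

The paper is organized as follows. Section 2 describes the market and computes the prophet's return. Section 3 proves the guarantee, allowing for jumps when $H\le1/2$, and Section 4 proves that it is sharp. Section 5 treats strategies constrained only by solvency, as in [Gua02]. There we find the order of the optimal return, but not the best constant. Section 6 contains applications to utility maximization and a counterexample.

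## 2 The market model

There is a riskless asset equal to $1$, and a risky asset $X=e^Y$, where $Y$ is a cadlag function on $[0,T]$. No probability is needed until Section 4. For a cost $k\in(0,1)$, the logarithmic spread is

$$w=w(k)=\log\frac{1+k}{1-k}\sim2k .$$

We write $\operatorname{osc}Y=\sup Y-\inf Y$. For a function $Z$ of finite variation, $Z^+$ and $Z^-$ denote its positive and negative variations.

**Definition 2.1.** A *strategy* consists of two nondecreasing, right-continuous functions $L$ and $M$, null at $0-$, which count the shares bought and sold. Its position is $\theta=L-M$. Its cash and liquidation value are

$$C_t=1-(1+k)\int_{[0,t]}X\,dL+(1-k)\int_{[0,t]}X\,dM,\qquad V_t=C_t+\theta_tX_t-k|\theta_t|X_t .$$

The strategy is *admissible* if $V\ge0$, and *unlevered* if $C\ge0$ and $\theta\ge0$.

A rule that assigns a strategy to each path is *nonanticipative* if its trades up to time $t$ depend only on the path up to $t$. When $Y$ is an adapted process, the nonanticipative rules below give adapted strategies, and $\theta_-$ is the predictable position used in [Gua02]. All filtrations satisfy the usual conditions.

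Any price $\tilde X$ in the spread, that is, with $(1-k)X\le\tilde X\le(1+k)X$, satisfies

$$dC+\tilde X\,d\theta\le0,\qquad V\le C+\theta\tilde X.\tag{2}$$

**Definition 2.2.** The *upward truncated variation* of $Y$ at level $\delta>0$ is

$$U(\delta)=\sup\Big\{\sum_{i=1}^m(Y_{t_i}-Y_{s_i}-\delta):\ m\ge0,\ 0\le s_1\le t_1\le\dots\le s_m\le t_m\le T\Big\}.$$

This function is convex and nonincreasing, and vanishes for $\delta\ge\operatorname{osc}Y$.

**Definition 2.3.** The *$\delta$-filter* of $Y$ is given by $\sigma_0=0$ and

$$\tau_i=\inf\Big\{t\ge\sigma_{i-1}:Y_t-\inf_{[\sigma_{i-1},t]}Y\ge\delta\Big\},\qquad\sigma_i=\inf\Big\{t\ge\tau_i:\sup_{[\tau_i,t]}Y-Y_t\ge\delta\Big\},$$

with $\inf\emptyset=\infty$. The filter is *on* during the intervals $[\tau_i,\sigma_i)$, and *off* otherwise. We denote by $n(\delta)$ the number of $\tau_i\le T$, which is finite because $Y$ is cadlag. We also set

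$$Z_t=\inf_{[\sigma_{i-1},t]}Y\quad\text{on }[\sigma_{i-1},\tau_i),\qquad Z_t=\sup_{[\tau_i,t]}Y-\delta\quad\text{on }[\tau_i,\sigma_i).$$

Note that $Z\le Y\le Z+\delta$. If $Y$ is continuous, so is $Z$. In that case $Z$ increases only when $Y=Z+\delta$, and decreases only when $Y=Z$.

The three results of this section are essentially known (see [Loc11, Loc13], and formula (3.4) and Theorem 3.1 in [Pic08]). We include the short proofs.

**Lemma 2.4.** *Let $G=\sum_{i\le n(\delta)}(Y_{\sigma_i\wedge T}-Y_{\tau_i})$. Then:*

*i) $Z_T^+=U(\delta)$ and $Z^-_T\le U(\delta)+\operatorname{osc}Y$;*

*ii) $U(\delta')\ge U(\delta)+(\delta-\delta')n(\delta)$ for all $\delta'>0$;*

*iii) $G\le U(\delta)-\delta n(\delta)+\delta$, and if $Y$ is continuous, $G\ge U(\delta)-\delta n(\delta)$.*

*Proof.* For $i\le n(\delta)$, let $l_i$ be the infimum of $Y$ on $[\sigma_{i-1},\tau_i]$, and $h_i$ its supremum on $[\tau_i,\sigma_i\wedge T]$. The function $Z$ alternately falls to $l_i$ and rises to $h_i-\delta$. Hence $Z_T^+=\sum_i(h_i-l_i-\delta)$.

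Since $Y_t-Y_s-\delta\le Z_t-Z_s$, we have $U(\delta)\le Z^+_T$. Choosing times at which $Y$ is close to $l_i$ and $h_i$, we get $U(\delta')\ge\sum_i(h_i-l_i-\delta')$. This proves ii) and the first part of i). The second part follows from $Z_0=Y_0$ and $Z_T\ge\inf Y$.

Finally, $Y_{\tau_i}\ge l_i+\delta$ and $Y_{\sigma_i}\le h_i-\delta$, with equalities for continuous $Y$. If the last $\sigma_i$ exceeds $T$, then $h_i-\delta<Y_T\le h_i$. Summing gives iii). $\square$

By ii), $-n(\delta)$ is a subgradient of $U$ at $\delta$. In particular, $n$ is nonincreasing.

**Proposition 2.5.** *The supremum of $\log V_T$ over all unlevered strategies equals $U(w)$.*

*Proof.* Investing everything at $s$ and selling at $t$ multiplies wealth by $e^{Y_t-Y_s-w}$. Thus the supremum is at least $U(w)$.

Conversely, take $\delta=w$, so that $\tilde X=(1+k)e^Z$ lies in the spread. Both $p=e^{-Z^+}$ and $q=p\tilde X=(1+k)e^{Y_0-Z^-}$ are nonincreasing. By (2),

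$$d(pC+q\theta)=p\,(dC+\tilde X\,d\theta)+C_-\,dp+\theta_-\,dq\le0 .$$

It follows that $p_TV_T\le1$, and $p_T=e^{-U(w)}$. $\square$

**Definition 2.6.** Let $H\in(0,1)$, and set $\beta=1/H-1$. The path $Y$ has *index $H$* if

$$\inf\{p\ge1:Y\text{ has finite $p$-variation}\}=1/H .$$

It is *scaling with index $H$* if $U(a\delta)/U(\delta)\to a^{-\beta}$ as $\delta\to0$, for every $a>0$.

**Lemma 2.7.** *$Y$ has index $H$ if and only if*

$$\limsup_{\delta\to0}\frac{\log U(\delta)}{\log(1/\delta)}=\beta.$$

*In particular, a path which is scaling with index $H$ has index $H$.*

*Proof.* Let $p>1$. Since $x-\delta\le\delta^{1-p}|x|^p$, finite $p$-variation implies $U(\delta)=O(\delta^{1-p})$. Conversely, the increments of $Y$ along any partition satisfy

$$\sum(|\Delta Y|-\delta)^+\le Z_T^++Z_T^-\le2U(\delta)+\operatorname{osc}Y .$$

Integrate against $p(p-1)\delta^{p-2}d\delta$ over $(0,\operatorname{osc}Y)$. The left side becomes $\sum|\Delta Y|^p$. The right side is finite as soon as $p-1$ exceeds the upper limit in the statement. $\square$

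## 3 A universal strategy

The *momentum rule* with threshold $\delta$ keeps all wealth in the risky asset while the $\delta$-filter is on, and in cash while it is off. The *contrarian rule* does the opposite. The first has log return $G-wn(\delta)$, and the second at least $Y_T-Y_0-G-w(n(\delta)+1)$. By Lemma 2.4,

$$\log V_T^{\rm mom}\ge U(\delta)-(\delta+w)n(\delta)\qquad\text{if $Y$ is continuous},\tag{3}$$

$$\log V_T^{\rm con}\ge(\delta-w)n(\delta)-U(\delta)-\operatorname{osc}Y-\delta-w.\tag{4}$$

Enumerate by $j\ge2$ all pairs formed by one of the two rules and a rational number $a>0$. For each $j\le1/k$, assign the capital $2^{-j}$ to the corresponding rule with threshold $\delta=aw$, and keep the rest in cash. We call the resulting strategy $\Theta^k$. It is unlevered and nonanticipative, and it trades finitely many times. Its value never falls below $1/2$.

**Theorem 3.1.** *Let $Y$ be a cadlag path of index $H\in(0,1)$. If $H>1/2$, assume that $Y$ is continuous. Then*

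$$\limsup_{m\to\infty}\frac{\log V_T(\Theta^{1/m})}{U(w(1/m))}\ge\gamma_H .$$

*If in addition $Y$ is scaling, then*

$$\liminf_{k\to0}\frac{\log V_T(\Theta^k)}{U(w(k))}\ge\gamma_H .$$

We prepare the proof with two lemmas. Call $\delta_m\to0$ a *peak sequence* if

$$\limsup_{m\to\infty}\frac{U(a\delta_m)}{U(\delta_m)}\le a^{-\beta}\qquad\text{for all }a>0 .$$

For a scaling path, every sequence tending to zero has this property. The first lemma is the classical existence of Pólya peaks (see [DS72]).

**Lemma 3.2.** *Every path of index $H$ has a peak sequence.*

*Proof.* The function $F(x)=\log U(e^{-x})-\beta x$ is continuous on some half-line $[x_0,\infty)$. By Lemma 2.7, $\limsup_{x\to\infty}F(x)/x=0$. Fix $\varepsilon>0$. Then $F(x)\le K+\varepsilon x/4$ for some constant $K$, and there are arbitrarily large $y$ with $F(y)\ge-\varepsilon y/4$.

For such $y$, the function $F(x)-\varepsilon|x-y|$ attains its maximum at some $x^*$. For $x\le y/2$ it is at most $K-3\varepsilon y/8$, so $x^*>y/2$ when $y$ is large. By the triangle inequality, $F(x)\le F(x^*)+\varepsilon|x-x^*|$ for all $x\ge x_0$. With $\delta=e^{-x^*}$, this reads

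$$U(a\delta)\le a^{-\beta}e^{\varepsilon|\log a|}\,U(\delta)\qquad\text{whenever }a\delta\le e^{-x_0}.$$

It remains to take $\varepsilon=1/m$, with $y=y_m\to\infty$ large enough. $\square$

**Lemma 3.3.** *Along a peak sequence, $\delta_mn(\delta_m)/U(\delta_m)\to\beta$. Moreover, any sequence $\delta_m'\sim\delta_m$ is a peak sequence.*

*Proof.* By Lemma 2.4 ii),

$$\limsup_{m\to\infty}\,(1-a)\frac{\delta_mn(\delta_m)}{U(\delta_m)}\le a^{-\beta}-1 .$$

Letting $a\uparrow1$ and $a\downarrow1$ gives the first claim. Lemma 2.4 ii) now yields $U(\delta'_m)\ge(1-o(1))U(\delta_m)$. Since $U$ is monotone, we also have $\limsup_m U(a\delta_m')/U(\delta_m)\le a^{-\beta}$. The second claim follows. $\square$

*Proof of Theorem 3.1.* Note that $U(\delta)\to\infty$ as $\delta\to0$. If $H=1/2$, the assertion follows from $V_T(\Theta^k)\ge1/2$.

Otherwise, fix a rational $a$ with $|1-\beta|>\beta/a$. Use the momentum rule if $\beta<1$, and the contrarian rule if $\beta>1$. For small $k$, the log return of $\Theta^k$ is at least that of this rule, minus a constant.

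Let $k_m\to0$ be such that $\delta_m=aw(k_m)$ is a peak sequence. By (3), (4) and Lemma 3.3,

$$\liminf_{m\to\infty}\frac{\log V_T(\Theta^{k_m})}{U(\delta_m)}\ge|1-\beta|-\frac\beta a>0 .$$

The peak property gives $U(w(k_m))\le(a^\beta+o(1))U(\delta_m)$. Therefore

$$\liminf_{m\to\infty}\frac{\log V_T(\Theta^{k_m})}{U(w(k_m))}\ge a^{-\beta}\Big(|1-\beta|-\frac\beta a\Big).\tag{5}$$

For a scaling path, any sequence $k_m\to0$ qualifies. In general, Lemmas 3.2 and 3.3 provide one made of reciprocals of integers.

The right side of (5) is continuous in $a$. At $a=(1+\beta)/|1-\beta|=1/|2H-1|$ it equals $a^{-1-\beta}=\gamma_H$. Approximating this value of $a$ by rationals completes the proof. $\square$

## 4 The least favorable market

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$. Let $\xi_t(r)$ equal $1$ if the $r$-filter of $B$ is on at time $t$, and $0$ otherwise. Fix $H\in(0,1)$, and define

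$$g(r)=r^{2H},\qquad Y_t=\int_0^\infty\xi_t(r)\,dg(r).\tag{6}$$

One may think of $Y$ as the total demand of trend followers who watch the same signal $B$, with thresholds distributed according to $dg$. Maps of this kind are known in the theory of hysteresis as Prandtl–Ishlinskii operators [BS96], and their connection with momentum trading appears in [KLMR14]. Lemmas 4.2 and 4.3 are forms of their memory and composition properties, which we prove directly.

In this section $U$ refers to $Y$, while $n_B(r)$ and $Z^r$ refer to the $r$-filter of $B$.

**Theorem 4.1.** *The process (6) is continuous and adapted. With $\kappa=\frac{TH}{2(1-H)}$, as $\delta\to0$,*

$$U(\delta)\sim\kappa\delta^{-\beta}\quad\text{a.s.},\qquad E[U(\delta)]\sim\kappa\delta^{-\beta}.$$

*Moreover, there are random variables $\Gamma_k$ such that:*

*i) $E[V_Te^{-\Gamma_k}]\le1$ for every adapted unlevered strategy at cost $k$;*

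*ii) $\Gamma_k/U(w)\to\gamma_H$ a.s. and $E[\Gamma_k]/E[U(w)]\to\gamma_H$, as $k\to0$.*

*Consequently, for any adapted unlevered strategies $\theta^m$ at costs $1/m$,*

$$\limsup_{m\to\infty}\frac{\log V_T(\theta^m)}{U(w(1/m))}\le\gamma_H\qquad\text{a.s.}\tag{7}$$

Almost every path of (6) is scaling with index $H$. Hence (7) shows that the constant cannot be improved in either part of Theorem 3.1.

### 4.1 The oscillations of the price

The process $R^r=B-Z^r$ is Brownian motion reflected between $0$ and $r$.

**Lemma 4.2.** *For all $t$ and $r>0$:*

*i) $\int_0^r\xi_t(\rho)\,d\rho=R^r_t$;*

*ii) if the $r$-filter switches on at $t$, then $\xi_t(\rho)=1$ for all $\rho\le r$; if it switches off at $t$, then $\xi_t(\rho)=0$ for all $\rho\le r$.*

*Proof.* Fix $t$, and for $s\le t$ set

$$\alpha(s)=B_t-\min_{[s,t]}B,\qquad\bar\alpha(s)=\max_{[s,t]}B-B_t .$$

Both functions are continuous and nonincreasing. For $0<r\le\alpha(0)+\bar\alpha(0)$, let $s(r)$ be the largest $s$ with $\alpha(s)+\bar\alpha(s)=r$. By maximality, $B_{s(r)}$ is either the minimum or the maximum of $B$ on $[s(r),t]$. We claim that

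$$\xi_t(r)=1\iff B_{s(r)}=\min_{[s(r),t]}B,\qquad\text{and}\qquad Z_t^r=\min_{[s(r),t]}B.\tag{8}$$

Suppose that $t\in[\tau_i,\sigma_i)$. Let $h$ be the maximum of $B$ on $[\tau_i,t]$, attained at $u$, and let $v$ be a minimum point of $B$ on $[\sigma_{i-1},\tau_i]$. Then $B\le h$ on $[v,t]$, $B>h-r$ on $[u,t]$, and $B_v=B_{\tau_i}-r\le h-r$. It follows that $s(r)$ is the last time before $t$ at which $B=h-r=Z^r_t$, which gives (8).

The case $t\in[\sigma_i,\tau_{i+1})$ with $i\ge1$ is symmetric: now $B_{s(r)}=Z_t^r+r$ is the maximum. If $t<\tau_1$, then $B$ has no rise of size $r$ in $[0,t]$. Hence $B_{s(r)}$ is the maximum, and all earlier values exceed $B_{s(r)}-r$. Again (8) holds.

The image of Lebesgue measure under $\rho\mapsto s(\rho)$ is $-d\alpha-d\bar\alpha$. The first measure is carried by the times $s$ at which $B_s$ is the minimum over $[s,t]$, and the second by those at which it is the maximum. These sets meet only where $\alpha+\bar\alpha=0$, which carries no mass. By (8),

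$$\int_0^r\xi_t(\rho)\,d\rho=\alpha(s(r))=B_t-Z^r_t .$$

For $r>\alpha(0)+\bar\alpha(0)$ we have $\xi_t(r)=0$ and $Z_t^r=\min_{[0,t]}B$, so both sides of i) equal $\alpha(0)$.

If the $r$-filter switches on at $t$, then $h=B_t$ above, and $\bar\alpha$ vanishes on $[s(r),t]$. For $\rho\le r$, the time $s(\rho)$ is then the largest $s$ with $\alpha(s)=\rho$. Thus $B_{s(\rho)}$ is the minimum, and $\xi_t(\rho)=1$. The other case of ii) is symmetric. $\square$

We have $\xi_t(r)=0$ for $r>\operatorname{osc}B$. Let $f$ be locally integrable on $[0,\infty)$. Approximating $f$ in $L^1$ by step functions shows that $\int\xi_t(r)f(r)\,dr$ is a uniform limit of linear combinations of the $R^r$. It is therefore continuous and adapted. This applies in particular to $Y$.

**Lemma 4.3.** *For all $r>0$, $\ U(g(r))=\int_r^\infty n_B(\rho)\,dg(\rho)$.*

*Proof.* Fix $r$, and let $\tau_i,\sigma_i$ be the times of the $r$-filter of $B$. Write $Y=D+W$, where

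$$D_t=\int_0^r\xi_t\,dg\in[0,g(r)],\qquad W_t=\int_r^\infty\xi_t\,dg .$$

Both processes are continuous. By Lemma 4.2 ii), $D_{\sigma_{i-1}}=0$ and $D_{\tau_i}=g(r)$.

By the same lemma, a filter with threshold above $r$ can switch on only when $\xi(r)=1$ and $D=g(r)$. It can switch off only when $\xi(r)=0$ and $D=0$. Hence $W$ is nonincreasing on each $[\sigma_{i-1},\tau_i]$ and nondecreasing on each $[\tau_i,\sigma_i]$.

For $i\le n_B(r)$, let $s_i$ be the last time in $[\sigma_{i-1},\tau_i]$ with $D=0$, and let $t_i$ be the last time in $[\tau_i,\sigma_i\wedge T]$ with $D=g(r)$. No filter above $r$ switches during $(s_i,\tau_i)$ or $(t_i,\sigma_i\wedge T)$, so $W$ is constant there. Thus

$$W_T^+=\sum_i(W_{t_i}-W_{s_i})=\sum_i\big(Y_{t_i}-Y_{s_i}-g(r)\big).$$

Since $W\le Y\le W+g(r)$, we also have $U(g(r))\le W^+_T$. For every $\delta>0$ it follows that

$$U(\delta)\ge\sum_i(Y_{t_i}-Y_{s_i}-\delta)\ge U(g(r))+(g(r)-\delta)\,n_B(r).$$

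So $-n_B(r)$ is a subgradient of $U$ at $g(r)$. As $U$ is convex and vanishes for large $\delta$, the formula follows by integration. $\square$

**Lemma 4.4.** *As $r\to0$, we have $n_B(r)\sim T/(2r^2)$ a.s. and $E[n_B(r)]\sim T/(2r^2)$.*

*Proof.* By the strong Markov property and Lévy's theorem, the times between switches are independent copies of $r^2\zeta$, where $\zeta$ is the hitting time of $1$ by $|B|$. Recall that $E[\zeta]=1$ and $E[\zeta^2]<\infty$. The second claim is then the elementary renewal theorem.

For the first, take $r=1/m$ and $j=\lfloor(1\pm\varepsilon)Tm^2/2\rfloor$. Then $\tau_j$ has mean $(1\pm\varepsilon)T+O(m^{-2})$ and variance $O(m^{-2})$. Chebyshev's inequality and the Borel–Cantelli lemma give the claim along $r=1/m$. Monotonicity of $n_B$ extends it to all $r$. $\square$

### 4.2 The shadow price

The idea is to replace $g$ by a linear function below a threshold $r$. This turns the small oscillations of $Y$ into those of a Brownian motion, and we choose $r$ so that the change just fits in the spread.

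*Proof of Theorem 4.1.* For $\rho\ge1$ we have $n_B(\rho)\le n_B(1)1_{\{\rho\le\operatorname{osc}B\}}$, where $n_B(1)$ and $\operatorname{osc}B$ have all moments. Hence Lemmas 4.3 and 4.4 give, a.s. and in expectation,

$$U(g(r))\sim\frac T2\int_r^\infty\frac{g'(\rho)}{\rho^2}\,d\rho=\kappa r^{2H-2}=\kappa g(r)^{-\beta}.$$

Suppose that $H\ne1/2$. Given $k$, define $r$ and $c$ by

$$|2H-1|\,g(r)=w,\qquad c=g'(r),$$

and set

$$S_t=c\int_0^r\xi_t(\rho)\,d\rho+\int_r^\infty\xi_t(\rho)g'(\rho)\,d\rho .$$

Then $S-Y=\int_0^r\xi\,(c-g')\,d\rho$. The function $c-g'$ has constant sign on $(0,r)$, and

$$\int_0^r|c-g'|\,d\rho=|rg'(r)-g(r)|=w .$$

Thus $S-Y$ stays in a fixed interval of length $w$, and a constant multiple $\tilde X$ of $e^S$ lies in the spread.

Let $\underline B_t=\min_{[0,t]}B$. By Lemma 4.2 i), $\int_0^\infty\xi_t\,d\rho=B_t-\underline B_t$. Therefore

$$S=c(B-\underline B)+A,\qquad A_t=\int_r^\infty\xi_t(\rho)\,(g'(\rho)-c)\,d\rho .$$

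Each $\xi(\rho)$ jumps up $n_B(\rho)$ times, and down at most as often. Hence $K_t=c^2t/2-c\underline B_t+A_t$ is a continuous process of finite variation, with

$$K^+_T\le\Gamma_k:=\frac{c^2T}2+c|\underline B_T|+\int_r^\infty|g'(\rho)-c|\,n_B(\rho)\,d\rho.\tag{9}$$

By Itô's formula, $d\tilde X=\tilde X(c\,dB+dK)$. For an adapted unlevered strategy, integration by parts gives

$$d\big(e^{-K^+}(C+\theta\tilde X)\big)=e^{-K^+}\Big(c\,\theta_-\tilde X\,dB+(dC+\tilde X\,d\theta)-\theta_-\tilde X\,dK^--C_-\,dK^+\Big).$$

The last three terms are nonpositive. So $e^{-K^+}(C+\theta\tilde X)$ is a nonnegative local supermartingale, hence a supermartingale, with initial value at most $1$. Together with (2) and (9), this proves i).

As $k\to0$ we have $r\to0$, and $1+c+c^2=o(r^{2H-2})$. Thus the first two terms in (9), and the part of the integral over $\rho\ge1$, are negligible. By Lemma 4.4, a.s. and in expectation,

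$$\Gamma_k\sim TH\int_r^\infty\frac{|\rho^{2H-1}-r^{2H-1}|}{\rho^2}\,d\rho=TH\,\Big|\frac1{2-2H}-1\Big|\,r^{2H-2}=\kappa\,|2H-1|\,g(r)^{-\beta}.$$

Since $g(r)=w/|2H-1|$, the last expression equals $\gamma_H\kappa w^{-\beta}$. This proves ii).

If $H=1/2$, then $Y=B-\underline B$. The same argument applies with $S=Y$, $c=1$, $A=0$ and $\Gamma_k=T/2+|\underline B_T|$.

Finally, i) and Markov's inequality give

$$P\big(\log V_T(\theta^m)>\Gamma_{1/m}+2\log m\big)\le m^{-2}.$$

Now (7) follows from the Borel–Cantelli lemma and ii). $\square$

**Remark 4.5.** For $H\neq1/2$ the process (6) is not a semimartingale: it has infinite variation, and its variation index is not $2$. It is nevertheless arbitrage-free at every cost $k>0$.

Indeed, $|Z^r_u-Z^r_t|$ is at most the oscillation of $B$ on $[t,u]$, for all $r$. By the approximation following Lemma 4.2, $Y$ stays close to $Y_t$ as long as $B$ stays close enough to $B_t$. Hence

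$$P\Big(\sup_{u\in[t,T]}|X_u-X_t|<\varepsilon\,\Big|\,\mathcal F_t\Big)>0\quad\text{a.s.}$$

for all $t$ and $\varepsilon>0$. By the main theorem of [BPS15], a positive continuous process with this property lies within any factor $1+\varepsilon$ of a martingale under an equivalent probability. So $X$ satisfies the (CAF) no-arbitrage condition of [Gua02] for every $k$.

## 5 Admissible strategies with leverage

We now allow all admissible strategies. Solvency permits leverage of order $1/w$, and the next theorem shows that the optimal log return grows by this factor, with or without foresight. Its constants are not claimed to be sharp.

**Theorem 5.1.** *There are nonanticipative strategies $\hat\Theta^k$, admissible on every continuous path, with the following property. For each $H\in(0,1)\setminus\{1/2\}$ there are constants $0<\lambda_H\le\Lambda_H<\infty$ such that every continuous path which is scaling with index $H$ satisfies*

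$$\lambda_H\le\liminf_{k\to0}\frac{\log V_T(\hat\Theta^k)}{U(w)/w}\le\limsup_{k\to0}\ \sup_{\theta\text{ admissible}}\frac{\log V_T(\theta)}{U(w)/w}\le\Lambda_H .$$

We split the proof into two lemmas. The first is a version of a bound in [CPSY18].

**Lemma 5.2.** *If $Y$ is continuous, every admissible strategy satisfies*

$$\log V_T\le\frac{4\log2}{k}\big(4U(k/8)+\operatorname{osc}Y\big).$$

*Proof.* Let $\varepsilon=k/4$ and $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $|Y-Y_{t_i}|=\varepsilon$. Let $t_N$ be the last of these times in $[0,T]$. Put $x_i=X_{t_i}$ and $v_i=C_{t_i}+\theta_{t_i}x_i$.

The constant $x_i$ lies in the spread during $[t_i,t_{i+1}\wedge T]$, so $C+\theta x_i\le v_i$ there, by (2). Since $|e^{\pm\varepsilon}-1|\le k/2$, the price $2x_i-x_{i+1}$ lies in the spread at $t_{i+1}$. Admissibility then gives $C+\theta(2x_i-x_{i+1})\ge0$ at that time. Hence $v_{i+1}\le2v_i$, and $V_T\le v_N\le2^N$.

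At most $2U(\varepsilon/2)/\varepsilon$ of the $N$ moves are upward. The downward moves exceed them in number by at most $\operatorname{osc}Y/\varepsilon$. $\square$

**Lemma 5.3.** *Let $\delta>0$ and $\mu\ge1$. On continuous paths, there is a nonanticipative admissible rule with*

$$\log V_T\ge n(\delta)\log(1+\mu\delta)-(n(\delta)+1)\log\big(1+\mu(e^w-1)\big)-\mu\big(U(\delta)+\operatorname{osc}Y\big).\tag{10}$$

*If $\mu(\delta+w)<1$, there is another with*

$$\log V_T\ge\mu U(\delta)+n(\delta)\log\big(1-\mu(\delta+w)\big).\tag{11}$$

*Proof.* The first rule holds shares while the $\delta$-filter is off, and the second while it is on. During each holding period, both keep $\theta$ proportional to $e^{(\mu-1)Z}$. Then $J=(1-k)\theta e^Z$ satisfies $dJ=\mu J\,dZ$. Let $v$ be the cash just before the period, and $\Delta Z$ the change in $Z$ since its start.

For the first rule, $Y=Z$ at the start. Buy so that $J=\mu v/(1+\mu(e^w-1))$, which leaves $C=v-e^wJ=-(1-1/\mu)J$. Later trades within the period are sales at the price $(1-k)e^Z$. Thus $dC=-(\mu-1)J\,dZ$, and the relation between $C$ and $J$ persists. It follows that

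$$V=C+e^{Y-Z}J=v\,e^{\mu\Delta Z}\,\frac{1+\mu(e^{Y-Z}-1)}{1+\mu(e^w-1)}>0 .$$

There are $n(\delta)$ completed periods, each ending with $Y-Z=\delta$, and at most one incomplete period. The changes $\Delta Z$ add up to $-Z_T^-$. Lemma 2.4 i) now gives (10).

For the second rule, $Y=Z+\delta$ at the start. Spend $\mu v$ on shares, so that $J=\mu ve^{-\delta-w}$ and $C=-(1-1/\mu)e^{\delta+w}J$. Later trades within the period are purchases at the price $(1+k)e^{Z+\delta}$. Thus $dC=-(\mu-1)e^{\delta+w}J\,dZ$, and again the relation persists. Hence

$$V\ge C+J=v\,e^{\mu\Delta Z}\big(1-\mu+\mu e^{-\delta-w}\big)\ge v\,e^{\mu\Delta Z}\big(1-\mu(\delta+w)\big)>0 .$$

There are $n(\delta)$ periods, and the changes $\Delta Z$ add up to $U(\delta)$. This gives (11). $\square$

*Proof of Theorem 5.1.* The upper bound follows from Lemma 5.2, because $U(k/8)\sim16^\beta U(w)\to\infty$.

For the lower bound, take $\delta=aw$ and $\mu=\eta/\delta$, where $a,\eta>0$ are rational and $\eta(1+1/a)<1$. Define $\hat\Theta^k$ by mixing the rules of Lemma 5.3 over all such pairs, as in Section 3. A rule with $\mu<1$ is replaced by cash.

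By Lemma 3.3, $\delta n(\delta)\sim\beta U(\delta)\to\infty$. After division by $n(\delta)$, the right sides of (10) and (11) therefore converge to

$$\log\frac{1+\eta}{1+\eta/a}-\frac\eta\beta\qquad\text{and}\qquad\frac\eta\beta+\log\Big(1-\eta-\frac\eta a\Big).$$

Both vanish at $\eta=0$, with derivatives $\pm(1-1/\beta)-1/a$. Since $\beta\neq1$, one of the two limits is positive for some large $a$ and small $\eta$, depending only on $H$. It remains to note that $n(aw)\sim\beta a^{-1-\beta}U(w)/w$. $\square$

## 6 Examples and Counterexamples

### 6.1 Utility maximization

Let $Y$ be a continuous adapted process with $E[\operatorname{osc}Y]<\infty$, and set $\bar U(\delta)=E[U(\delta)]$. Denote by $u_0(k)$ the supremum of $E[\log V_T]$ over adapted unlevered strategies, and by $u(k)$ its supremum over adapted admissible strategies. An undefined expectation counts as $-\infty$.

**Corollary 6.1.** *Suppose that $\bar U$ is finite and that $\bar U(a\delta)/\bar U(\delta)\to a^{1-1/H}$ as $\delta\to0$ for all $a>0$, where $H\in(0,1)$. Then, whatever the filtration,*

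$$\gamma_H\le\liminf_{k\to0}\frac{u_0(k)}{\bar U(w)}\le\limsup_{k\to0}\frac{u_0(k)}{\bar U(w)}\le1,$$

*and both constants are sharp. If $H\ne1/2$, then $u(k)$ has the exact order $\bar U(w)/w$.*

*Proof.* Lemma 2.4 ii), Lemma 5.2 and the bounds (3), (4), (10), (11) are affine in $U$, $n$ and $\operatorname{osc}Y$. Take expectations, and repeat the proofs of Theorems 3.1 and 5.1. The upper bound on $u_0$ comes from Proposition 2.5.

In the market (6), Jensen's inequality and Theorem 4.1 give $u_0(k)\le E[\Gamma_k]$, so the constant $\gamma_H$ is attained. The constant $1$ is attained when the whole path is $\mathcal F_0$-measurable. $\square$

**Example 6.2.** Let $Y$ be fractional Brownian motion with Hurst parameter $H\ne1/2$, and let $F(t)$ be the value of $\bar U(1)$ for the horizon $t$. It is positive. It is finite because the $p$-variation of $Y$ has all moments for $p>1/H$.

From Definition 2.2 and stationarity of increments, $F$ is superadditive and $F+1$ is subadditive. Hence $F(t)/t$ has a limit in $(0,\infty)$. By self-similarity, $\bar U(\delta)=\delta F(T\delta^{-1/H})$, so Corollary 6.1 applies.

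In every filtration, $u_0(k)$ has order $k^{1-1/H}$ and $u(k)$ has order $k^{-1/H}$. Asymptotically, no inside information can multiply $u_0$ by more than $1/\gamma_H$.

### 6.2 Finiteness of the value

The existence of an optimal strategy in [Gua02, Theorem 5.2] requires the value to be finite. In [CPSY18], finiteness is deduced from moments of the number of price oscillations. For logarithmic utility, filter rules give a converse.

**Proposition 6.3.** *Let $Y$ be continuous and adapted, with $E[\operatorname{osc}Y+U(1)]<\infty$. The following are equivalent:*

*i) $\bar U(\delta)<\infty$ for all $\delta>0$;*

*ii) $u(k)<\infty$ for all $k\in(0,1)$;*

*iii) $u_0(k)<\infty$ for all $k\in(0,1)$.*

*In particular, ii) and iii) do not depend on the filtration.*

*Proof.* Lemma 5.2 shows that i) implies ii), and ii) clearly implies iii).

Assume iii), and let $2w<1$. Assign the capital $d\delta$ to the contrarian rule with threshold $\delta\in[2w,1]$, and keep the rest in cash. Each rule trades at most $2n(2w)+2$ times, and Proposition 2.5 bounds its position uniformly in $\delta$. So the mixture has finite variation, and it is unlevered.

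Almost everywhere, $(\delta-w)n(\delta)-U(\delta)$ is the derivative of $-(\delta-w)U(\delta)$. By Jensen's inequality and (4),

$$\log V_T\ge wU(2w)-U(1)-\operatorname{osc}Y-2 .$$

Hence $\bar U(2w)<\infty$, and $w$ can be taken arbitrarily small. $\square$

### 6.3 Jumps

The contrarian rule gains when the price jumps across its threshold, while the momentum rule loses. The next example shows that continuity cannot be dropped from Theorem 3.1 when $H>1/2$, even for quasi left-continuous prices.

**Example 6.4.** Let $H\in(1/2,1)$. Let $Y$ be a Lévy process with no Brownian part and Lévy measure $x^{-1-1/H}dx$ on $(0,1]$. Choose the drift so that $X=e^Y$ is a martingale.

The paths of $Y$ have finite $p$-variation for all $p>1/H$ [Mon72]. On the other hand, $U(\delta)$ is at least $\delta$ times the number of jumps larger than $2\delta$. By the law of large numbers for Poisson processes, $\liminf_{\delta\to0}\delta^\beta U(\delta)>0$ a.s. So $Y$ has index $H$, by Lemma 2.7.

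By (2) with $\tilde X=X$, every adapted unlevered strategy has $E[V_T]\le1$. For any such strategies $\theta^m$, the Borel–Cantelli lemma gives $\log V_T(\theta^m)\le2\log m$ eventually. The agent thus earns a vanishing fraction of the prophet's return, although $\gamma_H>0$.
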